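\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Co}[Th]{Corollary}
\newtheorem{Lem}[Th]{Lemma}
\theoremstyle{definition}
\newtheorem*{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}

\title{Asymptotic minimaxity of trimmed $U$-statistics\\ without continuity assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Borovskikh and Weber [\textit{Bernoulli} \textbf{16} (2010) 1177--1190] showed that a trimmed $U$-statistic can have a non-normal limit when the quantile function of its kernel jumps at a trimming level. We prove that this behaviour cannot be improved in the minimax sense. For i.i.d.\ observations, fixed trimming levels, and any kernel and distribution, we give a local asymptotic lower bound for the risk of all estimators of the trimmed mean of the kernel. The trimmed $U$-statistic attains it simultaneously for all bounded losses that increase with the absolute error and are continuous at zero. The bound is the risk of a normal variable, even when the limit law is not normal. For bounded kernels, the statistic is also asymptotically minimax over the set of all distributions. The proofs rest on an inequality for Lipschitz functions of a Gaussian vector with one convex and one concave term. In each degree $m\ge2$, a generalized $L$-statistic with a trimmed, piecewise continuous score is locally asymptotically minimax for all kernels and distributions if and only if the score has at most one upward and at most one downward jump.
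\end{abstract}

\section{Introduction and statement of results}

Stigler \cite{St} found the limit law of the trimmed mean for an arbitrary population and showed that it is not normal when a population quantile at a trimming level fails to be unique. Borovskikh and Weber \cite{BW} obtained the corresponding limit for the trimmed $U$-statistics of Serfling \cite{S2}. These non-normal laws are in general biased and skew, and they change when the population is perturbed by an amount of order $n^{-1/2}$. One might therefore expect some other estimator, such as a bias-corrected one, to estimate the same quantity more accurately. We show that, in terms of maximal risk, none does. We also determine which generalized $L$-statistics of degree at least two share this property.

Let $X_1,\dots,X_n$ be independent observations from a distribution $P$ on a measurable space $\mathsf X$, and fix a symmetric measurable kernel $h:\mathsf X^m\to\R$, $m\ge1$. Write $H_P$ for the distribution function of $h(X_1,\dots,X_m)$ and $H_P^{-1}$ for its left-continuous inverse. The $N=\binom nm$ values $h(X_{i_1},\dots,X_{i_m})$, $i_1<\dots<i_m$, have order statistics $h_{n1}\le\dots\le h_{nN}$ and empirical distribution function $H_n$. For fixed $0<\alpha<\beta<1$, the trimmed $U$-statistic and its target are
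\begin{equation}\label{def}
U_{\alpha\beta}=\frac1{[\beta N]-[\alpha N]}\sum_{i=[\alpha N]+1}^{[\beta N]}h_{ni},
\qquad
\theta(P)=\frac1{\beta-\alpha}\int_\alpha^\beta H_P^{-1}(u)\dd u .
\end{equation}
(The constant $\theta$ in \cite{BW} lacks the factor $(\beta-\alpha)^{-1}$. Theorem 1.1 there should be read with the centring in (\ref{def}).)

For smooth $H_P$, the asymptotic normality of such statistics was studied by Serfling \cite{S2}, Janssen \textit{et al.}\ \cite{JS} and Gijbels \textit{et al.}\ \cite{Gi}. Their efficiency then belongs to the classical theory of differentiable functionals; see H\'ajek \cite{Ha}, Koshevnik and Levit \cite{KL} and van der Vaart \cite{vdV}. When $H_P^{-1}$ jumps at $\alpha$ or $\beta$, the functional $\theta$ generally has a kink, and no regular estimator exists (Hirano and Porter \cite{HP}).

Explicit minimax results for plug-in estimators mainly concern a single kink. Blumenthal and Cohen \cite{BC} treated the larger of two location parameters under squared error, and Song \cite[Examples 5 and 6]{So} gave asymptotic results of this kind. With more kinks, a correction may be needed. For instance, the optimal fixed-width interval of Dudewicz and Tong \cite{DT} for the largest of $k$ normal means is off-centre as soon as $k>2$. Song \cite{So}, Fang \cite{Fa} and Ponomarev \cite{Po} studied corrected plug-in estimators for wide classes of functionals. In their work, the correction and the risk are defined by an inf--sup problem which is solved numerically. Takatsu and Kuchibhotla \cite{TK} gave general lower bounds under squared error.

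Our problem has two kinks, one concave and one convex. When the functions $g,g_\alpha,g_\beta$ below are linearly independent, its Gaussian limit is of Song's type after a linear change of coordinates. We solve the resulting inf--sup problem in closed form: zero is an optimal correction for every loss and every covariance matrix. The lower bound is an adaptation of the classical argument. The main point is that it is attained, and this follows from a geometric inequality (Lemmas \ref{circle} and \ref{gauss}). To our knowledge, the results are new even for the ordinary trimmed mean.

Fix a distribution $F$ on $\mathsf X$. Let $L^2_0(F)$ be the space of square-integrable functions with mean zero, with inner product $\ip\cdot\cdot$ and norm $\|\cdot\|$. As in \cite{BW}, put $\xi_\gamma^-=H_F^{-1}(\gamma)$, $\xi_\gamma^+=H_F^{-1}(\gamma+)$ and $\Delta\xi_\gamma=\xi^+_\gamma-\xi^-_\gamma$. For $a\le b$, let $h_{ab}=\min\{\max\{h,a\},b\}$ be the Winsorized kernel, and define
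\begin{align*}
g_{ab}(x)&=E_Fh_{ab}(x,X_2,\dots,X_m)-E_Fh_{ab}(X_1,\dots,X_m),\qquad g=g_{\xi_\alpha^+\xi_\beta^-},\\
g_\alpha(x)&=\PP_F\{h(x,X_2,\dots,X_m)<\xi_\alpha^+\}-H_F(\xi_\alpha^+-),\\
g_\beta(x)&=\PP_F\{h(x,X_2,\dots,X_m)\le\xi_\beta^-\}-H_F(\xi_\beta^-).
\end{align*}
With $x^\pm=\max\{\pm x,0\}$, the directional derivative of $\theta$ at $F$ is
\begin{equation}\label{phi}
\phi_F(v)=\frac m{\beta-\alpha}\Bigl(\ip gv-\Delta\xi_\alpha\ip{g_\alpha}v^++\Delta\xi_\beta\ip{g_\beta}v^-\Bigr),\qquad v\in L^2_0(F).
\end{equation}
Replacing the three inner products by centred Gaussian variables with the covariances of $g,g_\alpha,g_\beta$ gives the limit law in \cite{BW}. Let $\sigma(F)$ be the Lipschitz constant of $\phi_F$. Inspection of the four possible gradients of (\ref{phi}) shows that
\begin{equation}\label{sbar}
\sigma(F)\le\bar\sigma(F):=\frac m{\beta-\alpha}\max\bigl\{\|g_{ab}\|: a\in\{\xi_\alpha^-,\xi_\alpha^+\},\ b\in\{\xi_\beta^-,\xi_\beta^+\}\bigr\}.
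\end{equation}
All four gradients occur, and so equality holds, unless $\Delta\xi_\alpha g_\alpha$ and $\Delta\xi_\beta g_\beta$ are non-zero and proportional. This exception cannot arise when $m=1$.

A \emph{loss} is a bounded non-decreasing function $\ell$ on $[0,\infty)$ with $\ell(0)=\ell(0+)=0$. The risk of an estimator $S=S(X_1,\dots,X_n)$ is
\[
R_n(S,P)=E_P\,\ell\bigl(\sqrt n\,|S-\theta(P)|\bigr).
\]
Let $B_n(F,r)$ be the set of probability measures $(1+n^{-1/2}v)F$ with $v\in L_0^2(F)$ and $\|v\|\le r$. Throughout, $Z$ is a standard normal variable.

\begin{Th}\label{local}
For every kernel $h$, every distribution $F$ and every loss $\ell$,
\begin{align}
\lim_{r\to\infty}\liminf_{n\to\infty}\ \inf_S\sup_{P\in B_n(F,r)}R_n(S,P)&\ge E\ell(\sigma(F)|Z|),\label{lower}\\
\lim_{r\to\infty}\limsup_{n\to\infty}\sup_{P\in B_n(F,r)}R_n(U_{\alpha\beta},P)&\le E\ell(\sigma(F)|Z|).\label{upper}
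\end{align}
Hence both are equalities, and $U_{\alpha\beta}$ is locally asymptotically minimax at $F$.
\end{Th}

The competitors $S$ may depend on $F$, $\ell$ and $r$. The condition $\|g\|>0$ of \cite{BW} is not needed.

There is also a version for models that do not shrink. Consider a family $\cP$ of distributions such that, for some $M<\infty$ and $\eta>0$,
\begin{equation}\label{Q}
H_P(-M)\le\alpha-\eta,\qquad H_P(M)\ge\beta+\eta\qquad\text{for all }P\in\cP .
\end{equation}
Let $\cP^\delta$ be its $\delta$-neighbourhood in the total variation distance $d(P,P')=\sup_A|P(A)-P'(A)|$. Put $\sigma(\cP)=\sup_{P\in\cP}\sigma(P)$ and $\sigma^+(\cP)=\lim_{\delta\downarrow0}\sigma(\cP^\delta)$.

\begin{Th}\label{global}
If $\cP$ is non-empty, is open in total variation and satisfies (\ref{Q}), then, for every loss $\ell$,
\[
E\ell(\sigma(\cP)|Z|)\le\liminf_{n\to\infty}\inf_S\sup_{P\in\cP}R_n(S,P)
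\le\limsup_{n\to\infty}\sup_{P\in\cP}R_n(U_{\alpha\beta},P)\le E\ell(\sigma^+(\cP)|Z|).
\]
The four quantities coincide when $h$ is bounded and $\cP$ consists of all distributions. For arbitrary $h$ and $F$, they coincide when $\cP=\{P:d(P,F)<\delta\}$, for all but countably many $\delta\in(0,\min\{\alpha,1-\beta\}/m)$.
\end{Th}

As a consequence, normal critical values remain valid in two-sided confidence intervals, provided the variance is estimated suitably. Following Sen \cite{Se}, let $q_i(a,b)$ be the average of $h_{ab}$ over the $m$-tuples containing the index $i$, and let $\hat s(a,b)$ be the empirical standard deviation of $q_1(a,b),\dots,q_n(a,b)$. For large $n$, put
\[
\hat I_\gamma=\bigl[H_n^{-1}(\gamma-n^{-1/4}),H_n^{-1}(\gamma+n^{-1/4})\bigr],\qquad
\hat\sigma_n=\frac m{\beta-\alpha}\max_{a\in\hat I_\alpha,\ b\in\hat I_\beta}\hat s(a,b).
\]

\begin{Co}\label{ci}
Let $0<p<1$ and $\PP\{|Z|>z_p\}=p$, and let $C_n$ be the interval with endpoints $U_{\alpha\beta}\pm z_p\hat\sigma_n/\sqrt n$. Then
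\begin{equation}\label{cover}
\liminf_{n\to\infty}\inf_{P\in\cP_n}\PP_P\{\theta(P)\in C_n\}\ge1-p
\end{equation}
if $\cP_n=B_n(F,r)$ with $\sigma(F)>0$, and also if $\cP_n=\cP$ satisfies (\ref{Q}) and $\inf_{P\in\cP}\sigma(P)>0$. Under any fixed $F$, $\hat\sigma_n\to\bar\sigma(F)$ in probability.

Conversely, suppose that some intervals satisfy (\ref{cover}) on $B_n(F,r)$ for every $r$, and have length at most $2t/\sqrt n$ with $F$-probability tending to one. Then $t\ge z_p\sigma(F)$.
\end{Co}

We next ask how far these results extend. A \emph{score} is a real function $J$ on $[0,1]$ that vanishes outside $[\alpha,\beta]$ and is continuous apart from finitely many jumps. The associated generalized $L$-statistic and its target are
\begin{equation}\label{GL}
T_n=T(H_n),\qquad\theta(P)=T(H_P),\qquad\text{where } T(G)=\int_0^1J(u)G^{-1}(u)\dd u .
\end{equation}
Again, $\sigma(F)$ denotes the Lipschitz constant of the directional derivative, which is given in (\ref{phiJ}).

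\begin{Th}\label{scores}
Let $J$ be a score.
\begin{enumerate}
\item[\rm(a)] If $J$ has at most one upward and at most one downward jump, then Theorems \ref{local} and \ref{global} hold for the statistic and target in (\ref{GL}), for every $m\ge1$.
\item[\rm(b)] If $J$ has two jumps in the same direction and $m\ge2$, then there are a space $\mathsf X$, a bounded kernel of degree $m$ and a distribution $F$ at which $T_n$ is not locally asymptotically minimax for any loss $\ell\not\equiv0$. Indeed, for each such $\ell$ there is a constant $u$ with
\[
\lim_{r\to\infty}\limsup_{n\to\infty}\sup_{P\in B_n(F,r)}R_n(T_n-un^{-1/2},P)<\lim_{n\to\infty}R_n(T_n,F).
\]
\end{enumerate}
\end{Th}

Thus, for $m\ge2$, the score of $U_{\alpha\beta}$ has as many jumps as universal optimality allows. We do not determine whether the condition in (a) is necessary for $m=1$.

\begin{example}
Take the kernel $h=\max\{x_1,\dots,x_m\}$ considered in \cite{BW}, with any $m\ge1$ and any distribution function $F$ on $\R$. Here
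\[
g_{ab}(x)=-\int_a^bF(y)^{m-1}\bigl(I\{x\le y\}-F(y)\bigr)\dd y .
\]
If both quantile gaps are present, then $g_\alpha$ and $g_\beta$ are multiples of the centred indicators of nested sets of probabilities $\alpha^{1/m}<\beta^{1/m}$, so they are not proportional. Equality therefore holds in (\ref{sbar}). The integrands are non-negatively correlated, so the outermost quantiles give the maximum, and
\[
\sigma^2(F)=\frac{m^2}{(\beta-\alpha)^2}\int_{\xi_\alpha^-}^{\xi_\beta^+}\!\!\int_{\xi_\alpha^-}^{\xi_\beta^+}
\bigl(F(x)F(y)\bigr)^{m-1}\bigl(F(\min\{x,y\})-F(x)F(y)\bigr)\dd x\dd y .
\]
For the interquartile mean of the uniform law on $\{1,2,3,4\}$, this gives $\sigma^2(F)=5$. The term of the limit law that comes from $g$ has variance only $1$.

Now take $h(x,y)=\frac12(x-y)^2$, with $F$ uniform on $\{1,2,3\}$, $\alpha=1/3$ and $\beta=7/9$. Then $g=g_\alpha=0$, $\|g_\beta\|^2=2/81$ and $\Delta\xi_\beta=3/2$. The limit law under $F$ is that of $\sigma(F)Z^+$, and the minimax variance is $\sigma^2(F)=9/8$.
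\end{example}

\section{Proofs}

We begin with the Gaussian inequality. The symbol $\bZ$ denotes a standard Gaussian vector in the Euclidean space at hand.

\begin{Lem}\label{circle}
Let $D:\R^2\to\R$ be $1$-Lipschitz with $D(0)=0$. Suppose that $D$ is concave on some line through the origin and convex on some line through the origin. Then $\PP\{|D(\bZ)|>t\}\le\PP\{|Z|>t\}$ for all $t>0$.
\end{Lem}

\begin{proof}
We compare $|D(z)|$ with $|z_1|$ on each circle $|z|=\rho$. If $\rho\le t$, neither exceeds $t$. Let $\rho>t$ and $\omega=\arccos(t/\rho)$. The part of the circle where $|z_1|>t$ has angular measure $4\omega$. Let $A_+$ and $A_-$ be the parts where $D>t$ and $D<-t$. By rotation invariance, it suffices to show that $A_+\cup A_-$ has angular measure at most $4\omega$.

Suppose first that both sets are non-empty, and choose a point in each. Each of the two arcs joining these points contains a subarc on which $|D|\le t$, with $D=t$ at one end and $D=-t$ at the other. The ends are at distance at least $2t$, so the subarc has angular measure at least $2\arcsin(t/\rho)=\pi-2\omega$. The two subarcs are disjoint, which leaves at most $4\omega$ for $A_+\cup A_-$.

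Suppose next that $A_-$ is empty. Choose orthonormal coordinates in which $D$ is concave on the first axis. Then $D(s,0)\le\kappa s$ for all $s\in\R$ and some $\kappa\in[-1,1]$. Hence
\[
D(z)\le\inf_{s\in\R}\Bigl\{\kappa s+\sqrt{(z_1-s)^2+z_2^2}\Bigr\}=\kappa z_1+\sqrt{1-\kappa^2}\,|z_2|=\max\{e_+\cdot z,\ e_-\cdot z\},
\]
where $e_\pm=(\kappa,\pm\sqrt{1-\kappa^2})$ are unit vectors. So $A_+$ is covered by the two arcs $\{e_\pm\cdot z>t\}$, each of angular measure $2\omega$. If $A_+$ is empty, apply this argument to $-D$.
\end{proof}

\begin{Lem}\label{gauss}
Let $a_1,a_2,c\in\R^k$, and let $f_1,f_2:\R\to\R$ be convex with $f_1(0)=f_2(0)=0$. If
\[
D(z)=c\cdot z-f_1(a_1\cdot z)+f_2(a_2\cdot z)
\]
is $L$-Lipschitz on $\R^k$, then $\PP\{|D(\bZ)|\ge t\}\le\PP\{L|Z|\ge t\}$ for all $t>0$.
\end{Lem}

\begin{proof}
Adding unused coordinates, we may assume that $k\ge2$. Let $\Pi$ be a two-dimensional subspace containing $a_1$ and $a_2$, and write $z=z'+z''$ with $z'\in\Pi$ and $z''\perp\Pi$. Then $D(z)=D(z')+c''\cdot z''$. The gradients of the two terms are orthogonal, so the Lipschitz constant $L_0$ of $D$ on $\Pi$ satisfies $L_0^2+|c''|^2\le L^2$.

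Within $\Pi$, the function $D$ is concave on a line through $0$ orthogonal to $a_2$ and convex on a line through $0$ orthogonal to $a_1$. By Lemma \ref{circle}, $|D(\bZ')|$ is stochastically smaller than $L_0|Z|$. The variable $Y=c''\cdot\bZ''$ is centred normal and independent of $\bZ'$, and $\PP\{|x+Y|\ge t\}$ is a non-decreasing function of $|x|$. Taking $Z$ independent of $Y$, we obtain
\[
\PP\{|D(\bZ)|\ge t\}\le\PP\{|L_0Z+Y|\ge t\}\le\PP\{L|Z|\ge t\}.\qedhere
\]
\end{proof}

Equality holds for all $t$ when $D(z)=\max\{z_1,z_2\}$, although the upper tail of this variable is almost twice the normal tail for large $t$. So the two tails cannot be bounded separately.

From now on, we work with a general score $J$, with jumps $d_j=J(\gamma_j+)-J(\gamma_j-)$ at $\gamma_1,\dots,\gamma_q$. At each jump we set $J$ equal to the mean of its one-sided limits. Then
\[
J(u)=J_0(u)+\tfrac12\sum_jd_j\sgn(u-\gamma_j)
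\]
with $J_0$ continuous on $[0,1]$. Put $K(u)=\int_0^uJ$. For distribution functions $G$ and $\tilde G$, Fubini's theorem gives the familiar identity (see Boos \cite{Bo})
\begin{equation}\label{id}
T(\tilde G)-T(G)=-\int_\R\bigl[K(\tilde G(y))-K(G(y))\bigr]\dd y .
\end{equation}

The target in (\ref{def}) corresponds to $J=(\beta-\alpha)^{-1}$ on $(\alpha,\beta)$. The statistic $U_{\alpha\beta}$ is the average of $H_n^{-1}$ over an interval whose endpoints are within $1/N$ of $\alpha$ and $\beta$. Under (\ref{Q}), Chebyshev's inequality and (\ref{hoef}) below show that $|H_n^{-1}|\le M$ on $[\alpha-\eta/2,\beta]$ with probability tending to one, uniformly in $P$. On this event, $U_{\alpha\beta}-T_n=O(1/N)$. Condition (\ref{Q}) holds on $B_n(F,r)$ for large $n$, with fixed $M$ and $\eta$. The limit laws obtained below for $T_n$ therefore apply also to $U_{\alpha\beta}$.

Define the bounded functions
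\[
\psi_{P,y}(x)=m\bigl[\PP_P\{h(x,X_2,\dots,X_m)\le y\}-H_P(y)\bigr]
\]
and put $W_n=\sqrt n(H_n-H_P)$. The variance formula of Hoeffding \cite{Ho} (see also Serfling \cite[Chapter 5]{S1}) gives
\begin{equation}\label{hoef}
\begin{gathered}
E_PW_n(y)^2\le m,\qquad E_P\bigl(W_n(y)-W_n(y')\bigr)^2\le m|H_P(y)-H_P(y')|,\\
E_P\Bigl(W_n(y)-n^{-1/2}\sum_{i=1}^n\psi_{P,y}(X_i)\Bigr)^2\le C_m/n ,
\end{gathered}
\end{equation}
where $C_m$ depends only on $m$. There are analogous bounds for a probability measure $P'=(1+v)P$ with $\|v\|\le1$ in $L^2_0(P)$. Put $\Gamma=H_{P'}-H_P$. Expanding the density $\prod_{i\le m}(1+v(x_i))$ and applying the Cauchy--Schwarz inequality, we find
\begin{equation}\label{pert}
\begin{gathered}
|\Gamma(y)|\le C_m\|v\|,\qquad|\Gamma(y)-\Gamma(y')|^2\le C_m\|v\|^2|H_P(y)-H_P(y')|,\\
|\Gamma(y)-\ip{\psi_{P,y}}v|\le C_m\|v\|^2 .
\end{gathered}
\end{equation}

Let $\Delta_j$ be the length of the interval $\{y:H_P(y)=\gamma_j\}$. As an element of $L^2_0(P)$, the function $\psi_{P,y}$ is the same for all $y$ in this interval. If $\Delta_j>0$, choose $y_j$ in the interval and put $a_j=\psi_{P,y_j}$. Otherwise, put $a_j=0$ and $y_j=0$. Let $c=-\int J(H_P(y))\psi_{P,y}\dd y$. The one-sided derivative of $K$ at $u$ in the direction $w$ is $J(u)w+\frac12(J(u+)-J(u-))|w|$. By (\ref{id}), (\ref{pert}) and dominated convergence, the right derivative of $s\mapsto\theta((1+sv)P)$ at $0$, for bounded $v\in L_0^2(P)$, is
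\begin{equation}\label{phiJ}
\phi_P(v)=\ip cv-\tfrac12\sum_jd_j\Delta_j|\ip{a_j}v| .
\end{equation}
We use this formula to define $\phi_P$ on all of $L_0^2(P)$. For the score of $U_{\alpha\beta}$, it reduces to (\ref{phi}).

The next representation allows the centre to vary arbitrarily with $n$. Let $G_n$ be distribution functions with $G_n(-M)\le\alpha-\eta$ and $G_n(M)\ge\beta+\eta$. Put
\begin{align*}
s_{nj}(y)&=\sqrt n\,(G_n(y)-\gamma_j),\qquad I_{nj}=\{y\in[-M,M]:|G_n(y)-\gamma_j|\le n^{-1/4}\},\\
\kappa_n(y)&=J_0(G_n(y))+\tfrac12\sum_jd_j\sgn(s_{nj}(y))\,I\{y\notin I_{nj}\},\\
f_{nj}(w)&=\tfrac12\int_{I_{nj}}\bigl(|w+s_{nj}(y)|-|s_{nj}(y)|\bigr)\dd y .
\end{align*}
Each $f_{nj}$ is convex and $M$-Lipschitz, and $f_{nj}(0)=0$. Choose any $y_{nj}\in I_{nj}$, taking $y_{nj}=0$ if $I_{nj}$ is empty.

\begin{Lem}\label{expand}
Let $\tilde G_n$ be distribution functions, possibly random, such that $w_n=\sqrt n(\tilde G_n-G_n)$ satisfies
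\[
Ew_n(y)^2\le C,\qquad E\bigl(w_n(y)-w_n(y')\bigr)^2\le C\bigl(|G_n(y)-G_n(y')|+n^{-1/4}\bigr)
\]
for all $y,y'$ and a constant $C$. Then
\begin{equation}\label{rep}
\sqrt n\bigl(T(\tilde G_n)-T(G_n)\bigr)=-\int_{-M}^M\kappa_nw_n\dd y-\sum_jd_jf_{nj}\bigl(w_n(y_{nj})\bigr)+o_p(1).
\end{equation}
If $G_n=H_F$ for all $n$, then, with $\Delta_j$ and $y_j$ taken at $F$, the right side equals
\begin{equation}\label{repF}
-\int J(H_F)\,w_n\dd y-\tfrac12\sum_jd_j\Delta_j|w_n(y_j)|+o_p(1).
\end{equation}
\end{Lem}

\begin{proof}
With probability tending to one, $\tilde G_n(-M)<\alpha$ and $\tilde G_n(M)>\beta$. The integrand in (\ref{id}) then vanishes outside $[-M,M]$. Write $K=K_0+\frac12\sum_jd_j|\cdot-\gamma_j|$, where $K_0'=J_0$, and let $\omega_0$ be the modulus of continuity of $J_0$. At each $y$,
\[
\bigl|\sqrt n\,[K_0(\tilde G_n)-K_0(G_n)]-J_0(G_n)w_n\bigr|\le\omega_0(n^{-1/4})|w_n|+2n^{-1/4}w_n^2\sup|J_0| .
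\]
The $j$th absolute value contributes $|w_n+s_{nj}|-|s_{nj}|$. For $y\in[-M,M]\setminus I_{nj}$, we have $|s_{nj}|>n^{1/4}$, so this differs from $w_n\sgn s_{nj}$ by at most
\[
2|w_n|\,I\{|w_n|>n^{1/4}\}\le2n^{-1/4}w_n^2 .
\]
For $y\in I_{nj}$, replacing $w_n(y)$ by $w_n(y_{nj})$ causes an error whose expected absolute value is at most $(3Cn^{-1/4})^{1/2}$. All three errors tend to zero in mean, uniformly in $y$. Integration over $[-M,M]$ gives (\ref{rep}).

If $G_n=H_F$, then $I_{nj}$ decreases to $\{H_F=\gamma_j\}$. Hence $\kappa_n\to J(H_F)$ boundedly and pointwise, and $|f_{nj}(w)-\frac12\Delta_j|w||\le o(1)|w|$. Taking $y_{nj}=y_j$ when $\Delta_j>0$ gives (\ref{repF}).
\end{proof}

The local limit laws have the usual form for directionally differentiable functionals (compare D\"umbgen \cite{Du} and Fang and Santos \cite{FS}). Let $V\subset L^2_0(F)$ be the span of the bounded functions $c,a_1,\dots,a_q$, taken at $F$. Note that $\phi_F(v)$ depends only on the projection of $v$ on $V$.

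\begin{Lem}\label{limit}
Let $P_n=(1+n^{-1/2}v_n)F\in B_n(F,r)$, and suppose that the projections of $v_n$ on $V$ converge to $\mu$. Then $\sqrt n(\theta(P_n)-\theta(F))\to\phi_F(\mu)$ and, under $P_n$,
\[
\sqrt n\bigl(T_n-\theta(P_n)\bigr)\stackrel d\longrightarrow\phi_F(\mu+\bZ)-\phi_F(\mu),
\]
where $\bZ$ is standard Gaussian in $V$.
\end{Lem}

\begin{proof}
By (\ref{hoef}) and (\ref{pert}), Lemma \ref{expand} applies with $G_n=H_F$ and with either $\tilde G_n=H_{P_n}$ or $\tilde G_n=H_n$. In the first case, $w_n(y)=\ip{\psi_{F,y}}{v_n}+O(n^{-1/2})$ uniformly in $y$, and (\ref{repF}) gives the first assertion.

In the second case, $w_n$ has the additional term $W_n=\sqrt n(H_n-H_{P_n})$. Since $d(P_n,F)\to0$, we have $\psi_{P_n,y}(x)\to\psi_{F,y}(x)$ uniformly in $x$ and $y$. By (\ref{hoef}) and Lindeberg's theorem, the variables $-\int J(H_F)W_n\dd y$ and $W_n(y_j)$, for those $j$ with $\Delta_j>0$, converge jointly in law to $\ip c\bZ$ and $\ip{a_j}\bZ$. Thus $\sqrt n(T_n-\theta(F))$ converges in law to $\phi_F(\mu+\bZ)$. Subtraction completes the proof.
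\end{proof}

To pass from tail probabilities to losses, we use
\begin{equation}\label{mix}
\int I\{x>t\}\dd\ell(t)\le\ell(x)\le\int I\{x\ge t\}\dd\ell(t),
\end{equation}
where $\mathrm d\ell$ is a finite measure on $(0,\infty)$. For $x=s|Z|$, the three terms have the same expectation, which is continuous and non-decreasing in $s\ge0$.

\begin{proof}[Proof of Theorem \ref{local}]
We prove (\ref{lower}) for every score, and (\ref{upper}) for every score with at most one jump in each direction.

\textbf{The lower bound.} We may assume that $\sigma=\sigma(F)>0$. The hyperplanes orthogonal to the non-zero $a_j$ divide $V$ into finitely many open cones, and $\phi_F$ is linear on each of them. On one of these cones, its gradient is $\sigma e$ for a unit vector $e\in V$. Fix $b>0$. An open cone contains arbitrarily large balls, so this one contains a segment $v_s=v_0+se$, $0\le s\le b$. Along the segment,
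\[
\phi_F(v_s)=\phi_F(v_0)+\sigma s .
\]
The functions $v_s$ are uniformly bounded. Hence $P_{n,s}=(1+n^{-1/2}v_s)F$ lies in $B_n(F,r)$ for $r=\|v_0\|+b$ and all large $n$.

Let $S_n$ be any estimators, fix $t>0$ and put
\[
p_n^\pm(s)=\PP_{P_{n,s}}\bigl\{\pm\sqrt n\,(S_n-\theta(P_{n,s}))>t\bigr\}.
\]
Let $\lambda>2t/\sigma$ and $0\le s\le b-\lambda$. By Lemma \ref{limit}, $\sqrt n(\theta(P_{n,s+\lambda})-\theta(P_{n,s}))>2t$ for large $n$. The test that rejects $P_{n,s}$ in favour of $P_{n,s+\lambda}$ when $\sqrt n(S_n-\theta(P_{n,s}))>t$ then has error probabilities at most $p_n^+(s)$ and $p_n^-(s+\lambda)$. By Taylor expansion and Lindeberg's theorem, the log-likelihood ratio of the two hypotheses converges in law under $P_{n,s}$ to $\lambda Z-\lambda^2/2$. The Neyman--Pearson lemma therefore gives
\[
\liminf_{n\to\infty}\bigl[p_n^+(s)+p_n^-(s+\lambda)\bigr]\ge E\min\{1,\exp(\lambda Z-\lambda^2/2)\}=\PP\{|Z|>\lambda/2\}.
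\]
Integrate over $s\in[0,b-\lambda]$, apply Fatou's lemma and let $\lambda\downarrow2t/\sigma$. This yields
\[
\liminf_{n\to\infty}\frac1b\int_0^b\bigl[p_n^+(s)+p_n^-(s)\bigr]\dd s\ge\Bigl(1-\frac{2t}{\sigma b}\Bigr)^{+}\PP\{\sigma|Z|>t\}.
\]
By (\ref{mix}) and Fatou's lemma again,
\[
\liminf_{n\to\infty}\sup_{P\in B_n(F,r)}R_n(S_n,P)\ge\int\Bigl(1-\frac{2t}{\sigma b}\Bigr)^{+}\PP\{\sigma|Z|>t\}\dd\ell(t).
\]
Since the $S_n$ were arbitrary, letting $b\to\infty$ proves (\ref{lower}).

\textbf{The upper bound.} Let $P_n\in B_n(F,r)$. Every subsequence has a further subsequence to which Lemma \ref{limit} applies, with some $\mu\in V$. The function $D(z)=\phi_F(\mu+z)-\phi_F(\mu)$ is $\sigma(F)$-Lipschitz. At most one $d_j$ is positive and at most one is negative, so (\ref{phiJ}) shows that $D$ has the form required in Lemma \ref{gauss}. By that lemma and the portmanteau theorem,
\[
\limsup_{n\to\infty}\sup_{P\in B_n(F,r)}\PP_P\{\sqrt n\,|T_n-\theta(P)|\ge t\}\le\PP\{\sigma(F)|Z|\ge t\},\qquad t>0.
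\]
Now (\ref{upper}) follows from (\ref{mix}) and the reverse Fatou lemma.
\end{proof}

Along arbitrary sequences of distributions, the two kinks are replaced by general convex functions. Limits of this form occur for moderately trimmed sums in Cs\"org\H o \textit{et al.}\ \cite{Cs} and Griffin and Pruitt \cite{GP}.

\begin{Lem}\label{moving}
Let $J$ have at most one jump in each direction, and let the distributions $P_n$ satisfy (\ref{Q}) with common $M$ and $\eta$. Put
\[
\sigma_n=\sup\{\sigma(P):d(P,P_n)\le n^{-1/3}\},\qquad L=\limsup_{n\to\infty}\sigma_n .
\]
Then $L<\infty$ and, for all $t>0$,
\[
\limsup_{n\to\infty}\PP_{P_n}\{\sqrt n\,|T_n-\theta(P_n)|\ge t\}\le\PP\{L|Z|\ge t\}.
\]
The same holds when $n$ is restricted to a subsequence.
\end{Lem}

\begin{proof}
Since $|H_P-H_{P_n}|\le m\,d(P,P_n)$, the finiteness of $L$ follows from (\ref{Q}) and (\ref{phiJ}). Use the notation of Lemma \ref{expand} with $G_n=H_{P_n}$, and consider the uniformly bounded functions
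\[
b_{n0}=-\int_{-M}^M\kappa_n(y)\psi_{P_n,y}\dd y,\qquad b_{nj}=\psi_{P_n,y_{nj}},\quad1\le j\le q .
\]
Every subsequence has a further subsequence along which their Gram matrix in $L_0^2(P_n)$ converges to that of some vectors $b_0,\dots,b_q\in\R^{q+1}$, and each $f_{nj}$ converges locally uniformly to a convex function $f_j$ with $f_j(0)=0$. Along it, (\ref{rep}), (\ref{hoef}) and Lindeberg's theorem give
\[
\sqrt n\bigl(T_n-\theta(P_n)\bigr)\stackrel d\longrightarrow D(\bZ),\qquad D(z)=b_0\cdot z-\sum_{j\ge1}d_jf_j(b_j\cdot z).
\]
By Lemma \ref{gauss}, it remains to show that $D$ is $L$-Lipschitz. It suffices to do this on the span of $b_0,\dots,b_q$.

For $z=\sum_j\lambda_jb_j$, put $v_n=\sum_j\lambda_jb_{nj}$ and $Q_0=(1+n^{-1/2}v_n)P_n$. This is a probability measure for large $n$. By (\ref{pert}) and (\ref{rep}), with $\tilde G_n=H_{Q_0}$,
\[
\sqrt n\bigl(\theta(Q_0)-\theta(P_n)\bigr)\to D(z).
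\]
Define $v_n'$ and $Q_1$ in the same way from a second point $z'$, and let $Q_s=(1-s)Q_0+sQ_1$. The densities $\mathrm dQ_s/\mathrm dP_n$ are uniformly $1+O(n^{-1/2})$, so $\sigma(Q_s)\le\sigma_n$ for large $n$. The function $s\mapsto\theta(Q_s)$ is Lipschitz by (\ref{id}). Its right derivative is $\phi_{Q_s}(u_s)$, where
\[
u_s=\frac{n^{-1/2}(v_n'-v_n)}{\mathrm dQ_s/\mathrm dP_n},\qquad n\int u_s^2\dd Q_s\to|z-z'|^2\quad\text{uniformly in }s .
\]
Therefore $\sqrt n\,|\theta(Q_1)-\theta(Q_0)|\le\sigma_n(|z-z'|+o(1))$. In the limit, $|D(z)-D(z')|\le L|z-z'|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{global}]
If $F\in\cP$, then $B_n(F,r)\subset\cP$ for large $n$, because $\cP$ is open. The first inequality follows from (\ref{lower}) on taking the supremum over $F$. The second is trivial. For any sequence $P_n\in\cP$, the constant $L$ in Lemma \ref{moving} is at most $\sigma^+(\cP)$. Together with (\ref{mix}) and the reverse Fatou lemma, this gives the third.

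If $h$ is bounded, the family of all distributions satisfies (\ref{Q}) and equals its own neighbourhoods. A ball about $F$ of radius $\delta<\min\{\alpha,1-\beta\}/m$ satisfies (\ref{Q}) because $|H_P-H_F|\le m\delta$. The supremum of $\sigma$ over this ball is non-decreasing in $\delta$, and $\sigma^+(\cP)=\sigma(\cP)$ at each of its continuity points.
\end{proof}

\begin{proof}[Proof of Corollary \ref{ci}]
Let $P_n$ be any distributions satisfying (\ref{Q}) with common constants, and write $s_P(a,b)$ for $\|g_{ab}\|$ computed at $P$. Fix $-M\le a\le b\le M$. Given $X_i$, the variable $q_i(a,b)$ has variance $O(1/n)$ and mean $g_{ab}(X_i)$ plus a constant, with $g_{ab}$ computed at $P_n$. Chebyshev's inequality then gives $\hat s(a,b)-s_{P_n}(a,b)=o_p(1)$. Both functions are $1$-Lipschitz in each argument, so
\begin{equation}\label{shat}
\sup_{-M\le a\le b\le M}|\hat s(a,b)-s_{P_n}(a,b)|=o_p(1).
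\end{equation}
On the same range, $|s_P^2-s_{P_n}^2|\le C\,d(P,P_n)$, because $s_P^2(a,b)$ is the integral of a bounded function with respect to $P^{2m}$.

Put $A_\gamma(x)=[H_{P_n}^{-1}(\gamma-xn^{-1/4}),H_{P_n}^{-1}(\gamma+xn^{-1/4})]$ for $\gamma=\alpha,\beta$. Apply Chebyshev's inequality to $H_n$ and its left limits at the endpoints of $A_\gamma(1/2)$ and $A_\gamma(2)$. With probability tending to one,
\begin{equation}\label{incl}
A_\gamma(1/2)\subset\hat I_\gamma\subset A_\gamma(2)\subset[-M,M].
\end{equation}
For large $n$, the interval $A_\gamma(1/2)$ contains $H_P^{-1}(\gamma)$ and $H_P^{-1}(\gamma+)$ whenever $d(P,P_n)\le n^{-1/3}$. With (\ref{sbar}) and (\ref{shat}), this shows that $\hat\sigma_n\ge\sigma_n-o_p(1)$, where $\sigma_n$ is as in Lemma \ref{moving}.

If $P_n\in\cP_n$, then $\liminf\sigma_n>0$ in both cases of the corollary. Along any subsequence with $\sigma_n\to L>0$, Lemma \ref{moving} bounds the upper limit of the non-coverage probability by $\PP\{L|Z|\ge z_p(L-\varepsilon)\}$, for every $\varepsilon\in(0,L)$. This proves (\ref{cover}).

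If $P_n=F$, then (\ref{incl}) shows that the endpoints of $\hat I_\gamma$ tend to $\xi^-_\gamma$ and $\xi^+_\gamma$ in probability. On $[\xi_\alpha^-,\xi_\alpha^+]\times[\xi_\beta^-,\xi_\beta^+]$, the map $(a,b)\mapsto g_{ab}$ is affine, so its norm is greatest at a corner. By (\ref{shat}), $\hat\sigma_n\to\bar\sigma(F)$ in probability.

For the converse, the Cauchy--Schwarz inequality gives $P^n(A)\le\exp(r^2/2)F^n(A)^{1/2}$ for $P\in B_n(F,r)$. The length bound thus holds with probability tending to one, uniformly on $B_n(F,r)$. The midpoints of the intervals then have asymptotic maximal risk at most $p$ for the loss $I\{x>t\}$. By (\ref{lower}), $\PP\{\sigma(F)|Z|>t\}\le p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{scores}]
Part (a) has been proved above. For part (b), we may replace $J$ by $-J$ and relabel the jumps so that $d_1,d_2<0$. Choose a continuity point $\gamma_0$ of $J$ with $J(\gamma_0)\ne0$. Let $F$ be the uniform distribution on $\mathsf X=[0,1)\times\{-1,1\}^2$. For $x=(\omega,\zeta_1,\zeta_2)$, put
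\[
b_1(x)=\frac{\zeta_1+\zeta_2}{|d_1|},\qquad b_2(x)=\frac{\zeta_1-\zeta_2}{|d_2|},\qquad
b_0=-\frac{J(\gamma_1)b_1+J(\gamma_2)b_2}{J(\gamma_0)} .
\]
Let $Y$ be the fractional part of $\omega_1+\dots+\omega_m$, and define
\[
h(x_1,\dots,x_m)=\frac1{m\varepsilon}\sum_{j=0}^2I\Bigl\{Y>\gamma_j+\varepsilon\sum_{i=1}^mb_j(x_i)\Bigr\}.
\]
Here $\varepsilon>0$ is so small that the three thresholds always lie in $(0,1)$ and are ordered in the same way as the $\gamma_j$.

For each $j\in\{0,1,2\}$, there is an interval of $y$'s of length $1/(m\varepsilon)$ on which $\{h\le y\}$ is the event that $Y$ does not exceed the $j$th threshold. Since $m\ge2$, the variable $Y$ is uniform given $X_1$ and all the signs. On this interval, therefore, $H_F(y)=\gamma_j$ and $\psi_{F,y}=m\varepsilon b_j$. Outside the three intervals, $H_F$ is $0$ or $1$. Hence $c=-\sum_jJ(\gamma_j)b_j=0$, and $\zeta_1,\zeta_2$ form an orthonormal basis of $V$. In these coordinates, (\ref{phiJ}) becomes
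\[
\phi_F(\mu)=\tfrac12\bigl(|\mu_1+\mu_2|+|\mu_1-\mu_2|\bigr)=\max\{|\mu_1|,|\mu_2|\}.
\]

We now shift the estimator, as Dudewicz and Tong \cite{DT} do for the largest of several means. For $t>0$ and $u\ge0$, put
\[
A(t,u)=\PP\{|Z-u|<t\}\,\PP\{|Z|<t+u\},\qquad\Psi(u)=\int\bigl(1-A(t,u)\bigr)\dd\ell(t).
\]
Lemma \ref{limit} with $P_n=F$ gives $R_n(T_n,F)\to E\ell(\max\{|Z_1|,|Z_2|\})=\Psi(0)$.

Consider a general $\mu$. By symmetry, we may assume that $\mu_1\ge|\mu_2|$. If $|Z_1-u|<t$ and $|Z_2|<t+u$, then
\[
\bigl||\mu_1+Z_1|-(\mu_1+u)\bigr|<t,\qquad|\mu_2+Z_2|<\mu_1+u+t .
\]
It follows that $\PP\{|\phi_F(\mu+\bZ)-\phi_F(\mu)-u|\ge t\}\le1-A(t,u)$ for all $\mu$. The subsequence argument used for (\ref{upper}) now gives, for every $r$,
\[
\limsup_{n\to\infty}\sup_{P\in B_n(F,r)}R_n(T_n-un^{-1/2},P)\le\Psi(u).
\]
The derivative $\partial A/\partial u$ is bounded, and at $u=0$ it equals $\sqrt{2/\pi}\exp(-t^2/2)\,\PP\{|Z|<t\}>0$. Since $\ell\not\equiv0$, the right derivative of $\Psi$ at $0$ is negative. Thus $\Psi(u)<\Psi(0)$ for small $u>0$.
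\end{proof}

\begin{thebibliography}{99}
\bibitem{BC} Blumenthal, S. and Cohen, A. (1968). Estimation of the larger translation parameter. \textit{Ann. Math. Statist.} \textbf{39} 502--516.
\bibitem{Bo} Boos, D.D. (1979). A differential for $L$-statistics. \textit{Ann. Statist.} \textbf{7} 955--959.
\bibitem{BW} Borovskikh, Y.V. and Weber, N.C. (2010). Asymptotic distributions for a class of generalized $L$-statistics. \textit{Bernoulli} \textbf{16} 1177--1190.
\bibitem{Cs} Cs\"org\H o, S., Haeusler, E. and Mason, D.M. (1988). The asymptotic distribution of trimmed sums. \textit{Ann. Probab.} \textbf{16} 672--699.
\bibitem{DT} Dudewicz, E.J. and Tong, Y.L. (1971). Optimal confidence intervals for the largest location parameter. In \textit{Statistical Decision Theory and Related Topics} (S.S. Gupta and J. Yackel, eds.). New York: Academic Press.
\bibitem{Du} D\"umbgen, L. (1993). On nondifferentiable functions and the bootstrap. \textit{Probab. Theory Related Fields} \textbf{95} 125--140.
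\bibitem{Fa} Fang, Z. (2014). Optimal plug-in estimators of directionally differentiable functionals. Working paper, Univ. California, San Diego.
\bibitem{FS} Fang, Z. and Santos, A. (2019). Inference on directionally differentiable functions. \textit{Rev. Econ. Stud.} \textbf{86} 377--412.
\bibitem{Gi} Gijbels, I., Janssen, P. and Veraverbeke, N. (1988). Weak and strong representations for trimmed $U$-statistics. \textit{Probab. Theory Related Fields} \textbf{77} 179--194.
\bibitem{GP} Griffin, P.S. and Pruitt, W.E. (1989). Asymptotic normality and subsequential limits of trimmed sums. \textit{Ann. Probab.} \textbf{17} 1186--1219.
\bibitem{Ha} H\'ajek, J. (1972). Local asymptotic minimax and admissibility in estimation. In \textit{Proc. Sixth Berkeley Symp. Math. Statist. Probab.} \textbf{1} 175--194. Berkeley: Univ. California Press.
\bibitem{HP} Hirano, K. and Porter, J.R. (2012). Impossibility results for nondifferentiable functionals. \textit{Econometrica} \textbf{80} 1769--1790.
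\bibitem{Ho} Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \textit{Ann. Math. Statist.} \textbf{19} 293--325.
\bibitem{JS} Janssen, P., Serfling, R. and Veraverbeke, N. (1984). Asymptotic normality for a general class of statistical functions and applications to measures of spread. \textit{Ann. Statist.} \textbf{12} 1369--1379.
\bibitem{KL} Koshevnik, Yu.A. and Levit, B.Ya. (1976). On a non-parametric analogue of the information matrix. \textit{Theory Probab. Appl.} \textbf{21} 738--753.
\bibitem{Po} Ponomarev, K. (2022). Efficient estimation of directionally differentiable functionals. Working paper.
\bibitem{Se} Sen, P.K. (1960). On some convergence properties of $U$-statistics. \textit{Calcutta Statist. Assoc. Bull.} \textbf{10} 1--18.
\bibitem{S1} Serfling, R.J. (1980). \textit{Approximation Theorems of Mathematical Statistics}. New York: Wiley.
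\bibitem{S2} Serfling, R.J. (1984). Generalized $L$-, $M$- and $R$-statistics. \textit{Ann. Statist.} \textbf{12} 76--86.
\bibitem{So} Song, K. (2014). Local asymptotic minimax estimation of nonregular parameters with translation-scale equivariant maps. \textit{J. Multivariate Anal.} \textbf{125} 136--158. arXiv:1403.2022.
\bibitem{St} Stigler, S.M. (1973). The asymptotic distribution of the trimmed mean. \textit{Ann. Statist.} \textbf{1} 472--477.
\bibitem{TK} Takatsu, K. and Kuchibhotla, A.K. (2024). Generalized van Trees inequality: Local minimax bounds for non-smooth functionals and irregular statistical models. arXiv:2405.06437.
\bibitem{vdV} van der Vaart, A.W. (1991). Efficiency and Hadamard differentiability. \textit{Scand. J. Statist.} \textbf{18} 63--75.
\end{thebibliography}

\end{document}
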